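# Rate-Optimal Survival Curves by Nearest Neighbor Smoothing of a Hölder Hazard, for Every Independent Truncation and Censoring Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Left-truncation and right-censoring can leave few or no subjects at risk over parts of the age axis. For a hazard rate of known Hölder order $\beta>0$ on a compact interval, we determine the minimax sup-norm risk of estimating the cumulative hazard, up to constants, for every sample size and every independent truncation and censoring design. It is attained by integrating a nearest neighbor hazard estimate that does not know the design. The reciprocal of the selected number of neighbors gives a finite-sample confidence band of optimal order. If the hazard is positive, and the modulus that governs the risk tends to zero and is asymptotically free of the Hölder radius, the estimator also attains the exact local minimax constant. This covers at-risk probabilities with finitely many zeros, all linear. There the asymptotic variance of the product-limit estimator is $1+\beta$ times the efficient one. At zeros of higher order the product-limit estimator loses a power of $n$.

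*Keywords.* nearest neighbors, hazard rate, left-truncation, right-censoring, minimax risk, efficiency

## 1 Introduction and Summary

A credit portfolio is usually monitored during a fixed calendar window, so that the ages of its loans are truncated on the left and censored on the right. Weißbach, Poniatowski and Krämer (2012) estimate the hazard rate from such data with a nearest neighbor bandwidth. They argue that the truncated durations add efficiency and that the variable bandwidth helps near the origin. Their consistency theorem, however, is confined to ages where the probability $G(t)$ of being at risk is bounded away from zero. A default probability integrates the hazard over all earlier ages, including the thinly observed ones. How well can it be estimated, and does smoothing help?

The standard tool is the product-limit estimator (Kaplan and Meier 1958; Lynden-Bell 1971; Turnbull 1976). Its root-$n$ theory and its optimality rest on positivity of $G$ or on integrability conditions for $1/G$; see Wellner (1982), Gill (1983), Woodroofe (1985), Keiding and Gill (1990) and Stute and Wang (2008). These conditions fail in ordinary designs. In a prevalent cohort with steady incidence, for example, $G(t)$ is of order $t$ near the origin. Chen, Chao and Lo (1995) and Chen and Lo (1997) study the estimator beyond the classical conditions, and Lai and Ying (1991) and Pan and Chappell (1998) modify it where risk sets are small. The recent confidence bands of Musta and Patilea (2026) for truncated data start at a positive age.

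We impose no condition on $G$ and assume instead that the hazard has Hölder order $\beta$. There are three results.

First, one estimator attains the minimax sup-norm risk, up to a constant, for all designs and sample sizes (Theorem 2). The design may have any number of zeros and gaps. For Lipschitz hazards the risk has the order of

$$\min_k\Big\{\frac1k+\int_0^1R_k(t)\,dt\Big\},$$

where $R_k$ is the $k$-nearest neighbor bandwidth measured in expected time at risk.

Second, the same estimator is locally asymptotically minimax with the exact constant, if the hazard is positive and the design satisfies condition (B2) below (Theorem 3). This condition holds in the classical case and also for some designs with infinite classical variance.

Third, for a positive hazard the product-limit estimator has efficiency $1/(1+\beta)$ when $G$ has finitely many linear zeros, and it has the wrong rate at zeros of higher order (Corollary 4).

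Moduli of continuity as measures of risk for a linear functional go back to Donoho and Liu (1991) and Donoho (1994). The closest results known to us concern treatment effects under weak overlap (Armstrong and Kolesár 2021; Mou et al. 2023; Dorn 2025). Mou et al. bound the risk of a single functional from below by a modulus, match it up to constants for reproducing kernel Hilbert balls under regularity conditions, and find a change of rate at linear zeros. The present results concern the whole curve, hold without regularity of the design, and include exact constants under (B2). An efficiency bound that depends on smoothness at the rate $\sqrt{\log n/n}$ is known in Wicksell's problem (Golubev and Levit 1998; Gili, Jongbloed and van der Vaart 2023). Bandwidths adapted to degenerate regression designs appear in Gaïffas (2005) and Schmidt-Hieber and Zamolodtchikov (2024). Our sample splitting follows Schick (1986).

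The order $\beta$ must be specified, and we do not study adaptation to it. Outside (B2) we obtain the order of the risk but not its constant.

## 2 Estimating the cumulative hazard rate

Rescale age so that the interval of interest is $[0,1]$. Integrals without limits are over this interval. The hazard beyond age 1 is held fixed. For each sampled subject we observe the entry age $L_i$, which may be negative, together with $X_i=\min(T_i,C_i)$ and $\delta_i=\mathbb 1_{\{T_i\le C_i\}}$. The sample size $n$ is taken to be even.

Fix $\beta>0$ and put $m=\lceil\beta\rceil-1$. For an $m$ times differentiable $f$ and an interval $I$ let

$$[f]_I=\sup_{s\ne t\in I}\frac{|f^{(m)}(s)-f^{(m)}(t)|}{|s-t|^{\beta-m}},\qquad [f]=[f]_{[0,1]},\qquad |f|_\beta=\max(\|f\|_\infty,[f]).$$

The model consists of two assumptions.

**(A1)** The triples $(L_i,C_i,T_i)$ are i.i.d. The law $Q$ of $(L_i,C_i)$, called the *design*, is an arbitrary law on $\{l\le c\}$. Given $(L_i,C_i)$, the event age $T_i$ exceeds $\max(L_i,0)$ and has hazard rate $\lambda$ from then on.

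**(A2)** $\lambda$ belongs to $\mathcal H(K)=\{\lambda\ge0:|\lambda|_\beta\le K\}$ for some $K\ge2$.

Assumption (A1) holds if $T$ is independent of $(L,C)$ in the population and subjects are sampled when $L\le X$. Then $Q$ is the law of $(L,C)$ among sampled subjects.

Let $N(t)$ count the observed events up to age $t$, and let $Y(t)=\sum_i\mathbb 1_{\{L_i<t\le X_i\}}$. The target is $\Lambda(t)=\int_0^t\lambda$, or equivalently the survival function $S=e^{-\Lambda}$. The Nelson–Aalen estimator with late entry is $\Lambda_n(t)=\int_0^t dN/Y$. Put

$$G(t)=P(L_1<t\le X_1),\qquad H(t)=P(L_1<t\le C_1).$$

The function $H$ depends only on the design, and $e^{-K}H\le G\le H$.

For a function $v\ge0$ write $\langle f,g\rangle_v=\int fgv$ and $\|f\|_v^2=\langle f,f\rangle_v$. Define the modulus

$$\omega(v,A)=\sup\Big\{\int f:\ |f|_\beta\le A,\ \|f\|_v\le1\Big\},\qquad \omega(v)=\omega(v,1),\qquad \rho_n=\omega(nH).\tag{1}$$

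For bounded $v$ the supremum is attained, by the Arzelà–Ascoli theorem.

We next define nearest neighbor windows. Let $w\ge1$ be a bounded measurable function, to be thought of as a number at risk. Let $\mathcal P$ be the polynomials of degree at most $m$. For an interval $I$ of length $|I|>0$ put

$$y(I)=\min_{0\ne p\in\mathcal P}\frac{\int_Ip^2w}{\int_Ip^2},\qquad \Psi(I)=|I|^\beta y(I),\tag{2}$$

and let $\Psi$ vanish on single points. For $\beta=1$, $\Psi(I)=\int_Iw$ is the time at risk in $I$. In general $\Psi$ is continuous in the endpoints, and $|I|^\beta\le\Psi(I)\le|I|^\beta\|w\|_\infty$.

Take an integer $k$ with $1\le k\le\Psi([0,1])$. Starting from $t_0=0$, let $t_j$ be the smallest $t\in(t_{j-1},1]$ with $\Psi([t_{j-1},t])=k$, as long as there is one. This gives windows $I_j=[t_{j-1},t_j]$, $j=1,\dots,J$. To cover the remaining ages, set $t_{J+1}=1$ and $I_{J+1}=[s,1]$, where $s$ is the largest number in $[0,t_J]$ with $\Psi([s,1])=k$. It exists because $\Psi([t_J,1])<k\le\Psi([0,1])$. The number of neighbors is chosen by the rule

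$$k(w)=\max\{k\le\Psi([0,1]):\ k\,b(k)\le2\},\qquad b(k)=\sum_{j=1}^{J+1}|I_j|^{1+\beta}.\tag{3}$$

The value $k=1$ always qualifies. The rule computes the modulus up to a constant.

**Lemma 1.** *There is $c>0$, depending only on $\beta$, such that every bounded measurable $w\ge1$ satisfies $c/k(w)\le\omega(w)\le4/k(w)$. For $\beta=1$ let $R_k(t)$ be the smallest $r$ for which $w$ has integral at least $k$ over $[t-r/2,t+r/2]\cap[0,1]$. Then, with absolute constants,*

$$\omega(w)\asymp\min_{1\le k\le\int w}\Big\{\frac1k+\int R_k\Big\},\tag{4}$$

*where the minimum is over integers.*

The proof is in Appendix A. Since $\omega(1+nH)\le\rho_n\le\sqrt2\,\omega(1+nH)$, the lemma evaluates $\rho_n$ for every design. The function $R_k$ is the bandwidth (2) of Weißbach et al. (2012), with accumulated time at risk as the monotone function.

To estimate $\Lambda$, split the sample into two halves, with risk processes $Y^{(1)},Y^{(2)}$ and Nelson–Aalen estimators $\Lambda^{(1)},\Lambda^{(2)}$. Put $w=1+2Y^{(1)}$ and form the windows for $k_1=k(w)$. On each window smooth $\Lambda^{(2)}$ by weighted least squares, that is, define $\hat\lambda_j\in\mathcal P$ by

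$$\int_{I_j}p\,\hat\lambda_j\,w\,dt=\int_{I_j}p\,w\,d\Lambda^{(2)}\qquad\text{for all }p\in\mathcal P.\tag{5}$$

Let $\hat\lambda^{(1)}$ equal $\hat\lambda_j$ on $(t_{j-1},t_j]$, $j\le J+1$. Exchanging the halves gives $k_2$ and $\hat\lambda^{(2)}$. The estimator and its error scale are

$$\hat\Lambda_n(t)=\frac12\int_0^t\big(\hat\lambda^{(1)}+\hat\lambda^{(2)}\big),\qquad \hat\rho_n=\frac12\Big(\frac1{k_1}+\frac1{k_2}\Big).\tag{6}$$

Neither uses $Q$ or $K$.

**Theorem 2.** *Assume (A1) and (A2). There is a constant $D$, depending only on $\beta$ and $K$, such that the following holds for every design and every even $n$.*

*(i) For all $\lambda\in\mathcal H(K)$,*

$$E\|\hat\Lambda_n-\Lambda\|_\infty^2\le D\rho_n^2,\qquad E\frac{\|\hat\Lambda_n-\Lambda\|_\infty^2}{\hat\rho_n^2}\le D,\qquad E\hat\rho_n^2\le D\rho_n^2.\tag{7}$$

*In particular, the band $\hat\Lambda_n\pm\hat\rho_n\sqrt{D/\alpha}$ covers $\Lambda$ on $[0,1]$ with probability at least $1-\alpha$.*

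*(ii) Every estimator $\tilde\Lambda$, even one that uses $Q$, satisfies*

$$\sup_{\lambda\in\mathcal H(K)}P\big(|\tilde\Lambda(1)-\Lambda(1)|\ge\rho_n/4\big)\ge1/4.$$

*Under $\lambda\equiv1$, every confidence interval for $\Lambda(1)$ with level $1-\alpha$ on $\mathcal H(K)$ has length at least $\rho_n/2$ with probability at least $1/2-2\alpha$.*

The minimax root mean squared error in sup-norm therefore has order $\rho_n$. The same is true for $S$, because $x\mapsto e^{-x}$ is bi-Lipschitz on $[0,K]$. Replacing $\hat\Lambda_n$ by its running maximum makes it monotone without increasing the error.

The proof, in Appendix B, rests on two facts. A least squares polynomial interpolates the function being fitted, so its bias is bounded whatever the design. And the moduli of the observed and the expected numbers at risk differ by a random factor with bounded moments.

For exact constants we fix $\lambda$, allow the design to depend on $n$, and add two conditions.

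**(B1)** $\min_{[0,1]}\lambda>0$.

**(B2)** $\omega(nG)\to0$, and $\omega(nG,A)/\omega(nG)\to1$ for every $A>0$.

Put $\sigma_n=\omega(nG/\lambda)$. To estimate it, use the windows of (5) and define $q_j\in\mathcal P$ by $\int_{I_j}pq_jw=\int_{I_j}p$ for all $p\in\mathcal P$. Set

$$q=\sum_{j\le J}q_j\mathbb 1_{(t_{j-1},t_j]},\qquad \hat\sigma_n^2=\int q^2w\,d\Lambda^{(2)}.$$

Let $W$ be standard Brownian motion on $[0,1]$, and recall that $E\|W\|_\infty=\sqrt{\pi/2}$.

**Theorem 3.** *Assume (A1), (A2), (B1) and (B2).*

*(i) The ratio $\hat\sigma_n/\sigma_n$ tends to 1 in probability, and*

$$\frac{\|\hat\Lambda_n-\Lambda\|_\infty}{\sigma_n}\xrightarrow{d}\|W\|_\infty,\qquad\frac{\hat\Lambda_n(1)-\Lambda(1)}{\sigma_n}\xrightarrow{d}\mathcal N(0,1).$$

*(ii) For an estimator $\tilde\Lambda$, which may use $Q$, let*

$$\mathcal R_n(\tilde\Lambda,\varepsilon)=\sup_{\lambda'\ge0,\ |\lambda'-\lambda|_\beta\le\varepsilon}E_{\lambda'}\|\tilde\Lambda-\Lambda'\|_\infty/\sigma_n,$$

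*where $\Lambda'$ is the cumulative hazard of $\lambda'$. Then*

$$\liminf_n\inf_{\tilde\Lambda}\mathcal R_n(\tilde\Lambda,\varepsilon)\ge\sqrt{\pi/2}\quad\text{for every }\varepsilon>0,\qquad\lim_{\varepsilon\downarrow0}\limsup_n\mathcal R_n(\hat\Lambda_n,\varepsilon)=\sqrt{\pi/2}.$$

Part (i) gives asymptotically exact bands that do not involve $K$. Rule (3) balances a bias bound against the standard deviation, so one would expect a bias in the limit. The proof in Appendix C shows that such a bias would allow a larger value in (1) on a larger Hölder ball, which (B2) forbids.

To compare $\hat\Lambda_n$ with $\Lambda_n$, we say that $G$ has *zeros of order* $\gamma$ if the following holds. There is a finite nonempty list of points $z_i$, each with a fixed sign, such that $G(z_i\pm s)\sim c_is^\gamma$ as $s\downarrow0$, with $c_i>0$. For all small $x$, the sets $\{z_i\pm s:0<s<x\}$ are disjoint subsets of $[0,1]$, and $G$ is essentially bounded away from zero outside their union $U(x)$. A two-sided zero is listed twice.

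**Corollary 4.** *Assume (A1), (A2) and (B1), with a fixed design.*

*(i) If $\int1/G<\infty$, then (B2) holds and $n\sigma_n^2\to\int\lambda/G$.*

*(ii) If $G$ has zeros of order 1, then (B2) holds and*

$$\sigma_n^2\sim\frac{\kappa}{2(1+\beta)}\,\frac{\log n}{n},\qquad\kappa=\sum_i\frac{\lambda(z_i)}{c_i}.$$

*The Nelson–Aalen estimator satisfies*

$$\frac{\|\Lambda_n-\Lambda\|_\infty}{\sigma_n}\xrightarrow{d}\sqrt{1+\beta}\,\|W\|_\infty,\qquad\frac{\Lambda_n(1)-\Lambda(1)}{\sigma_n}\xrightarrow{d}\mathcal N(0,1+\beta).$$

*(iii) If $G$ has zeros of order $\gamma>1$, then $\rho_n\asymp n^{-(1+\beta)/(1+2\beta+\gamma)}=o(n^{-1/(1+\gamma)})$, whereas*

$$\lim_{x\downarrow0}\liminf_nP\big(\|\Lambda_n-\Lambda\|_\infty\ge xn^{-1/(1+\gamma)}\big)=1.$$

*The statements on $\Lambda_n$ also hold for minus the logarithm of the product-limit estimator.*

The limit in (i) is the classical variance, so smoothing costs nothing to first order in that case. The proof is in Appendix D.

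## 3 An application to credit portfolios

We evaluate the results for an idealized version of the sampling scheme of Weißbach et al. (2012). Let the monitoring window have length 1, so that $C=L+1$. Suppose loans are granted at a constant rate, starting $\ell\ge1$ time units before the window opens. Among sampled loans, $L$ then has density proportional to $S(\max(l,0))$ on $(-1,\ell)$. Assume (A2) and (B1).

For every $\nu$ new loans ($L<0$) the portfolio contains about $\nu\int_0^\ell S$ old loans ($L>0$). A loan with entry age $l$ is at risk at age $t$ with probability $\mathbb 1_{\{l<t\le l+1\}}S(t)/S(\max(l,0))$. For samples of these sizes, Corollary 4 gives the following asymptotic variances for $\Lambda(1)$ as $\nu\to\infty$.

| Sample | $nG(t)$ | Efficient, attained by (6) | Product-limit |
|---|---|---|---|
| New loans | $\nu(1-t)S(t)$ | $\dfrac{\lambda(1)}{S(1)}\dfrac{\log\nu}{2(1+\beta)\nu}$ | $\dfrac{\lambda(1)}{S(1)}\dfrac{\log\nu}{2\nu}$ |
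| Old loans | $\nu\,tS(t)$ | $\lambda(0)\dfrac{\log\nu}{2(1+\beta)\nu}$ | $\lambda(0)\dfrac{\log\nu}{2\nu}$ |
| All loans | $\nu S(t)$ | $\dfrac{1-S(1)}{\nu S(1)}$ | $\dfrac{1-S(1)}{\nu S(1)}$ |

Keeping the truncated loans thus changes the order of the attainable variance at this horizon. If only one group is available, smoothing halves the asymptotic variance for a Lipschitz hazard.

Two variants, both with $\beta=1$, show larger gains. In a run-off portfolio whose lending declined linearly to zero as the window opened, $G$ has a zero of order 2 at the origin. The estimator (6) has rate $n^{-2/5}$, and the product-limit estimator is no faster than $n^{-1/3}$.

Finally, let loans come in $d$ vintages and let the window be short. Take $L$ uniform on $\{0,1/d,\dots,(d-1)/d\}$ and $C=L+\Delta$, with $1/n\le\Delta\le1/(2d)$. At least half of the age axis is never observed, and the product-limit estimator misses the hazard there. For $w=1+nH$ one has $\int R_k\asymp1/d+k/(n\Delta)$, so (4) gives

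$$\rho_n\asymp\frac1d+\frac1{\sqrt{n\Delta}}.$$

Uniformly consistent estimation is possible exactly when $d\to\infty$ and $n\Delta\to\infty$.

## References

Andersen, P. K., Borgan, Ø., Gill, R. D., and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer.

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 89:1141–1177.

Chen, K., Chao, M.-T., and Lo, S.-H. (1995). On strong uniform consistency of the Lynden-Bell estimator for truncated data. *Annals of Statistics*, 23:440–449.

Chen, K. and Lo, S.-H. (1997). On the rate of uniform convergence of the product-limit estimator: strong and weak laws. *Annals of Statistics*, 25:1050–1087.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19:633–667.

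Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, 14:1–27.

Gili, F., Jongbloed, G., and van der Vaart, A. (2023). Adaptive and efficient isotonic estimation in Wicksell's problem. Preprint.

Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Annals of Statistics*, 11:49–58.

Golubev, G. K. and Levit, B. Y. (1998). Asymptotically efficient estimation in the Wicksell problem. *Annals of Statistics*, 26:2407–2419.

Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. *Journal of the American Statistical Association*, 53:457–481.

Keiding, N. and Gill, R. D. (1990). Random truncation models and Markov processes. *Annals of Statistics*, 18:582–602.

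Lai, T. L. and Ying, Z. (1991). Estimating a distribution function with truncated and censored data. *Annals of Statistics*, 19:417–442.

Lynden-Bell, D. (1971). A method of allowing for known observational selection in small samples applied to 3CR quasars. *Monthly Notices of the Royal Astronomical Society*, 155:95–118.

Mou, W., Ding, P., Wainwright, M. J., and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Musta, E. and Patilea, V. (2026). Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.

Pan, W. and Chappell, R. (1998). A nonparametric estimator of survival functions for arbitrarily truncated and censored data. *Lifetime Data Analysis*, 4:187–202.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics*, 14:1139–1151.

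Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, 30:1845–1877.

Stute, W. and Wang, J.-L. (2008). The central limit theorem under random truncation. *Bernoulli*, 14:604–622.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society, Series B*, 38:290–295.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Weißbach, R., Poniatowski, W., and Krämer, W. (2012). Nearest neighbor hazard estimation with left-truncated duration data. Manuscript of April 2, 2012.

Wellner, J. A. (1982). Asymptotic optimality of the product limit estimator. *Annals of Statistics*, 10:595–602.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. *Annals of Statistics*, 13:163–177.

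## A Proof of Lemma 1

The letters $c$ and $D$ denote positive constants that may change from line to line. In this appendix they depend only on $\beta$, and in Appendix B also on $K$. The proof has three steps.

**Step 1: least squares on one interval.** Fix $I$ and write $y=y(I)$. By (2), the Cauchy–Schwarz inequality and the equivalence of norms on $\mathcal P$, every $p\in\mathcal P$ satisfies

$$\int_I|p|\le(|I|/y)^{1/2}\|p\mathbb 1_I\|_w,\qquad\sup_I|p|\le D(|I|y)^{-1/2}\|p\mathbb 1_I\|_w.\tag{8}$$

Let $p_I$ be a minimizer in (2), scaled so that $\sup_I|p_I|=1$. Then $\int_Ip_I^2w\le|I|y$.

Let $\Pi_I$ be the orthogonal projection on $\mathcal P$ in $L^2(I,w)$, and let $r=f-\Pi_If$. We claim that

$$\sup_I|r|\le[f]\,|I|^\beta,\qquad\|r\mathbb 1_I\|_w^2\le4^m[f]^2|I|^{1+\beta}\Psi(I).\tag{9}$$

By rescaling it suffices to treat $I=[0,1]$.

The function $r$ has at least $m+1$ zeros. Otherwise a polynomial with simple roots at the sign changes of $r$ would belong to $\mathcal P$ without being orthogonal to $r$. By Rolle's theorem each of $r,r',\dots,r^{(m)}$ has a zero. Since $[r]=[f]$, we get $|r^{(m)}|\le[f]$, and repeated integration gives the first bound.

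For the second bound, let $z_1,\dots,z_d$, $d\le m$, be the complex roots of $p_I$, and let $x_i$ be the point of $[0,1]$ nearest to $z_i$. For $x\in[0,1]$,

$$|x-x_i|\max_{u\in[0,1]}|u-z_i|\le|x-x_i|+|x_i-z_i|\le2|x-z_i|.$$

Multiplying these inequalities and using $\sup|p_I|=1$ gives $\prod_i|x-x_i|\le2^m|p_I(x)|$.

Subtracting a Taylor polynomial from $f$ does not change $r$, so we may assume $|f^{(i)}|\le[f]$ for $0\le i\le m$. Let $p$ be the Hermite interpolant of $f$ at $x_1,\dots,x_d$, with $p=0$ if $d=0$. The interpolation remainder gives

$$|f(x)-p(x)|\le[f]\prod_i|x-x_i|\le2^m[f]\,|p_I(x)|.$$

Hence $\|r\|_w^2\le\|f-p\|_w^2\le4^m[f]^2y$, which proves (9).

**Step 2: joining pieces.** Let $0<\ell\le|I|$, and let $\psi$ be smooth with $|\psi^{(i)}|\le D\ell^{-i}$ for $0\le i\le m+1$. We call $\psi$ a cutoff at scale $\ell$. Then

$$[\psi g]_I\le D\big([g]_I+\ell^{-\beta}\sup_I|g|\big).\tag{10}$$

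Indeed, after rescaling to $\ell=1$, Taylor's formula bounds the derivatives of $g$ up to order $m$ by the right side, and the Leibniz rule gives (10).

Let $\mathcal I$ be a finite family of intervals with disjoint interiors, and put $b_{\mathcal I}=\sum_{I\in\mathcal I}|I|^{1+\beta}$. Call $g$ *$a$-regular* on $\mathcal I$ if it vanishes outside these intervals and satisfies $|g|\le a|I|^\beta$ and $[g]_I\le a$ in the interior of each.

For $0<\eta<1/4$, multiply $g$ on each $I$ by a $[0,1]$-valued cutoff at scale $\eta|I|$ that vanishes near the endpoints and equals 1 at distance at least $\eta|I|$ from them. The resulting function $g_\eta$ has all derivatives up to order $m$ equal to zero at the endpoints. So (10) gives

$$|g_\eta|\le|g|,\qquad|g_\eta|_\beta\le Da\eta^{-\beta},\qquad\int|g-g_\eta|\le2a\eta\,b_{\mathcal I}.\tag{11}$$

Suppose now that $\Psi(I)\le k$ for all $I\in\mathcal I$. The function $g=\sum_I|I|^\beta p_I^2\mathbb 1_I$ is $D$-regular, with $\int g\ge cb_{\mathcal I}$ and $\|g\|_w^2\le kb_{\mathcal I}$. For a small fixed $\eta$, the function $g^*=g_\eta$ is supported in these intervals and satisfies

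$$|g^*|_\beta\le D,\qquad\|g^*\|_w^2\le kb_{\mathcal I},\qquad\int g^*\ge cb_{\mathcal I}.\tag{12}$$

**Step 3: the two bounds.** The windows for a given $k$ cover almost every point once or twice, and $|I_j|/y(I_j)=|I_j|^{1+\beta}/k$. Apply (8) to $\Pi_{I_j}f$ and (9) to the residual, and sum over $j$. The Cauchy–Schwarz inequality yields

$$\int|f|\le\big(2b(k)/k\big)^{1/2}\|f\|_w+b(k)[f].\tag{13}$$

At $k=k(w)$ this gives $\omega(w)\le4/k(w)$.

For the reverse bound take $k=k(w)+1$. There is a family $\mathcal I$ with disjoint interiors, with $\Psi\le k$ on each member, and with $kb_{\mathcal I}\ge1$. If $k>\Psi([0,1])$, take $\{[0,1]\}$. Otherwise $kb(k)>2$, and one of $\{I_1,\dots,I_J\}$ and $\{I_{J+1}\}$ will do. By (12), the function $g^*/(D\sqrt{kb_{\mathcal I}})$ is admissible in (1). Therefore

$$\omega(w)\ge c\,(b_{\mathcal I}/k)^{1/2}\ge c/k\ge c/(2k(w)).$$

Finally let $\beta=1$. For $t\in I_j$ we have $2\operatorname{dist}(t,\partial I_j)\le R_k(t)\le2|I_j|$, so $b(k)/4\le\int R_k\le2b(k)$. By (13), $\omega(w)\le2b(k)+1/k$ for every $k$. At $k=k(w)$ we have $1/k+\int R_k\le5/k\le D\omega(w)$. This proves (4). □

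## B Proof of Theorem 2

The proof has four steps.

**Step 1: observed and expected numbers at risk.** For $w=1+2Y^{(1)}$ put

$$\zeta=1+\frac{(w-nG)^2}{1+nG},\qquad Z=\int\zeta.$$

A binomial variable with mean $\mu$ has fourth central moment at most $\mu+3\mu^2$. Thus $E\zeta(t)^2\le D$ for all $t$, and $EZ^2\le D$. Since $w\ge1$, we have $(\sqrt w-\sqrt{nG})^2\le\zeta$. For every bounded $g$ it follows that

$$\big|\|g\|_w-\|g\|_{nG}\big|\le\|g\|_\zeta\le\|g\|_\infty\sqrt Z.\tag{14}$$

Hence $\omega(w)$ and $\omega(nG)$ differ at most by the factor $1+\sqrt Z$. Also $\rho_n\le\omega(nG)\le e^{K/2}\rho_n$. Lemma 1 now gives $k_1^{-2}\le DZ\rho_n^2$.

**Step 2: linearizing the Nelson–Aalen estimator.** Consider either half or the whole sample, with processes $N^\circ,Y^\circ,\Lambda^\circ$ and mean $\mu(t)=EY^\circ(t)$. Use the filtration in age that reveals all $(L_i,C_i)$ at age 0. Then $M^\circ(t)=N^\circ(t)-\int_0^tY^\circ\lambda$ is a martingale with predictable variation $\int_0^tY^\circ\lambda$.

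For a bounded nonrandom $v\ge0$ define $V$ by $v(d\Lambda^\circ-\lambda\,dt)=dM^\circ+dV$. Explicitly,

$$dV=\mathbb 1_{\{Y^\circ>0\}}\frac{v-Y^\circ}{Y^\circ}\,dM^\circ-\mathbb 1_{\{Y^\circ=0\}}v\lambda\,dt.$$

Let $g$ be bounded and nonrandom. Doob's inequality for the first term and the Cauchy–Schwarz inequality for the second give the first inequality in

$$E\sup_t\Big(\int_0^tg\,dV\Big)^2\le D\int g^2\,E\frac{(v-Y^\circ)^2}{1+Y^\circ}\le D\int g^2\Big(1+\frac{(v-\mu)^2}{1+\mu}\Big).\tag{15}$$

For the second inequality write $v-Y^\circ=(v-\mu)+1+(\mu-1-Y^\circ)$. The binomial law satisfies $E(1+Y^\circ)^{-1}\le\min(1,1/\mu)$, and consequently

$$E\frac{(\mu-1-Y^\circ)^2}{1+Y^\circ}=\mu^2E\frac1{1+Y^\circ}-\mu+1\le1.$$

The integral $\int g\,dM^\circ$ is a sum of independent centered terms bounded by $(1+K)\|g\|_\infty$. Its variance is at most $K\|g\|_{nG}^2$. Doob's inequality therefore gives

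$$\begin{aligned}E\sup_t\Big(\int_0^tg\,dM^\circ\Big)^2&\le D\|g\|_{nG}^2,\\ E\sup_t\Big(\int_0^tg\,dM^\circ\Big)^4&\le D\|g\|_{nG}^2\big(\|g\|_{nG}^2+\|g\|_\infty^2\big).\end{aligned}\tag{16}$$

Now condition on the first half, and apply this to the second half with $v=w/2$. We obtain

$$\xi(g):=\int gw\,(d\Lambda^{(2)}-\lambda\,dt)=2\int g\,dM^{(2)}+2\int g\,dV,\tag{17}$$

and the right side of (15) is at most $D\|g\|_\zeta^2$.

**Step 3: the upper bound.** Write $k=k_1$ and $r_j=\lambda-\Pi_{I_j}\lambda$. Let $e_{j0},\dots,e_{jm}$ be an orthonormal basis of $\mathcal P$ in $L^2(I_j,w)$, and put $a_{jl}=(|I_j|/y(I_j))^{1/2}e_{jl}\mathbb 1_{I_j}$. Equation (5) says that

$$\hat\lambda_j-\Pi_{I_j}\lambda=\sum_le_{jl}\,\xi(e_{jl}\mathbb 1_{I_j}).$$

The integral of this polynomial over $I_j$ is $\xi(q_j\mathbb 1_{I_j})$. By (8), the integral of its absolute value is at most $\sum_l|\xi(a_{jl})|$. For $t\in[t_{j-1},t_j]$ and $j\le J+1$, we conclude with (9) that

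$$\Big|\int_0^t(\hat\lambda^{(1)}-\lambda)-\xi\big(q\mathbb 1_{[0,t_{j-1}]}\big)\Big|\le\sum_{i\le J}\Big|\int_{I_i}r_i\Big|+K|I_j|^{1+\beta}+\sum_l|\xi(a_{jl})|.\tag{18}$$

Let $g$ be one of the functions $q_j\mathbb 1_{I_j}$ and $a_{jl}$. From (8) and the identity $\int_{I_j}q_j^2w=\int_{I_j}q_j$ we get

$$\|g\|_w^2\le|I_j|^{1+\beta}/k,\qquad\|g\|_\infty\le D|I_j|^\beta/k.\tag{19}$$

By (14) and (19),

$$\|g\|_{nG}^2+\|g\|_\zeta^2\le\frac{2|I_j|^{1+\beta}}k+\frac{D|I_j|^{2\beta}}{k^2}\int_{I_j}\zeta.\tag{20}$$

Since $b(k)\le2/k$, the sum of (20) over all these functions is at most $DZ/k^2$. By (15)–(17), both $\sup_t\xi(q\mathbb 1_{[0,t]})^2$ and $\sum_{j,l}\xi(a_{jl})^2$ have conditional mean at most $DZ/k^2$. The first two terms on the right of (18) total at most $4K/k$. Hence

$$E\Big[\sup_t\Big(\int_0^t(\hat\lambda^{(1)}-\lambda)\Big)^2\ \Big|\ w\Big]\le DZ/k_1^2.$$

Combine this with $k_1^{-2}\le DZ\rho_n^2$ and $EZ^2\le D$, and do the same with the halves exchanged. All three bounds in (7) follow. The coverage statement is Markov's inequality.

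**Step 4: the lower bound.** For a fixed design, the log-likelihood ratio of two positive hazards is

$$\log\frac{dP_{\lambda'}}{dP_\lambda}=\int\log(\lambda'/\lambda)\,dN-\int(\lambda'-\lambda)Y\,dt.\tag{21}$$

Let $f$ attain $\omega(nH)$, and take $\lambda\equiv1$ and $\lambda'=1+f/2$. Both lie in $\mathcal H(K)$, and their integrals differ by $\rho_n/2$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence satisfies

$$n\int G\,\{f/2-\log(1+f/2)\}\le\|f\|_{nH}^2/4\le1/4.$$

By Pinsker's inequality the total variation distance is below $1/2$. The events that $\tilde\Lambda(1)$ is at distance less than $\rho_n/4$ from the first and from the second integral are disjoint. So the two error probabilities sum to at least $1/2$.

Under $\lambda\equiv1$, a confidence interval contains the first integral with probability at least $1-\alpha$ and the second with probability at least $1/2-\alpha$. It therefore contains both with probability at least $1/2-2\alpha$. □

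## C Proof of Theorem 3

The proof has five steps. Write $\rho=\omega(nG)$ and $h=\rho^{1/(1+\beta)}$. Norms and inner products without a subscript refer to the weight $nG$. All functions may depend on $n$. In Steps 1–4 this includes $\lambda$, provided that $|\lambda|_\beta$ and $1/\min\lambda$ stay bounded and (B2) holds. We use the standard bound $|fg|_\beta\le D|f|_\beta|g|_\beta$.

**Step 1: a least favorable direction.** By (B2) there are $A_n\to\infty$ with $\omega(nG,A_n)\sim\omega(nG,1/A_n)\sim\rho$. Let $f$ attain $\omega(nG,1/A_n)$. Then $|f|_\beta\to0$, $\|f\|\le1$ and $\int f\sim\rho$.

Whenever $|g|_\beta$ and $\|g\|$ are bounded, (1) gives

$$\int g\le\omega(nG,A_n)\max\big(|g|_\beta/A_n,\|g\|\big)\le\rho\,(\|g\|+o(1)).\tag{22}$$

In particular $\|f\|\to1$. Apply (22) to $f+\theta g$ for a fixed real $\theta$, and use $x\le(1+x^2)/2$. This gives

$$\theta\Big(\rho^{-1}\int g-\langle f,g\rangle\Big)\le\theta^2\|g\|^2/2+o(1).$$

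Since $\theta$ may be arbitrarily small and of either sign,

$$\int g=\rho\langle f,g\rangle+o(\rho).\tag{23}$$

Put $s_n=\|f\sqrt\lambda\|$, which is bounded away from 0 and $\infty$. By (23) and the Cauchy–Schwarz inequality, $\sigma_n\le\rho s_n+o(\rho)$. The function $g=\lambda f/s_n$ is eventually admissible for $\omega(nG/\lambda)$ and gives the reverse inequality. Thus $\sigma_n\sim\rho s_n$.

Next, (13) and Lemma 1 for the weight $1+nG$ show that $\int|f|=O(\rho)$. On any interval $I$, Taylor's formula and the equivalence of norms on $\mathcal P$ give

$$\sup_I|f|\le D\Big(|I|^{-1}\int_I|f|+[f]\,|I|^\beta\Big).$$

Taking $|I|=xh$ with $x$ fixed and arbitrarily large shows that $\|f\|_\infty=o(h^\beta)$. By (10), $|\psi f|_\beta\to0$ for every cutoff $\psi$ at scale $h$.

For an interval $I$ of length $O(h)$, choose such a $[0,1]$-valued cutoff that equals 1 on $I$ and is supported within distance $h$ of $I$. By (23), $\|f\mathbb 1_I\|^2\le\langle f,\psi f\rangle=\rho^{-1}\int\psi f+o(1)$. Since $h^{1+\beta}=\rho$, we obtain

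$$\int_I|f|=o(\rho),\qquad\|f\mathbb 1_I\|=o(1),\qquad\text{uniformly over }|I|\le xh,\tag{24}$$

for each fixed $x$.

**Step 2: the windows recover this direction.** The variables $Z$ of Appendix B are tight. It therefore suffices to argue conditionally, along an arbitrary sequence of realizations of $w$ with bounded $Z$. Along such a sequence $k=k_1\asymp1/\rho$, $b(k)=O(\rho)$ and $\max_j|I_j|=O(h)$. By (14), $\|g\|_w-\|g\|\to0$ whenever $\|g\|_\infty\to0$. We prove that

$$\|q/\rho-f\|\to0,\qquad\sum_{j\le J}\Big|\int_{I_j}r_j\Big|=o(\rho),\qquad\max_{j\le J+1}|I_j|^{1+\beta}=o(\rho).\tag{25}$$

Let $g$ be $O(1)$-regular on $\{I_1,\dots,I_J\}$, with $\|g\|_w$ bounded. Then $\|g\|_\infty\to0$. Apply (22) to $g_\eta$, use (11), and let $\eta\downarrow0$ after $n\to\infty$. This gives

$$\int g\le\rho\,(\|g\|_w+o(1)).\tag{26}$$

By (19), $u=q/\rho$ is such a function. It satisfies $\int u=\rho\|u\|_w^2$, so (26) implies $\|u\|_w\le1+o(1)$. On the other hand, (9) and (24) give

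$$\rho\langle u,f\rangle_w=\sum_{j\le J}\int_{I_j}\Pi_{I_j}f=\int_0^{t_J}f+O\big([f]\,b(k)\big)=\rho+o(\rho).$$

As $\|f\|_w\to1$, it follows that $\|u-f\|_w\to0$. This is the first claim, because $\|u-f\|_\infty\to0$.

For the second claim let $g=\sum_{j\le J}\operatorname{sign}(\int_{I_j}r_j)\,r_j\mathbb 1_{I_j}$. By (9) it is $O(1)$-regular, and $\|g\|_w^2=O(kb(k))=O(1)$. Residuals are orthogonal to polynomials, so $\langle u,g\rangle_w=0$. Applying (26) to $u+\theta g$ with $\theta>0$ gives

$$1+\theta\rho^{-1}\int g\le1+\theta^2\|g\|_w^2/2+o(1).$$

Letting $\theta\downarrow0$ shows that $\int g=o(\rho)$, as required.

For the third claim let $I$ be the longest window, and take $g^*$ from (12) with $\mathcal I=\{I\}$. Its norm $\|g^*\|$ is bounded by (14). Then (23) and (24) yield

$$c|I|^{1+\beta}\le\int g^*\le\rho\,\|f\mathbb 1_I\|\,\|g^*\|+o(\rho)=o(\rho).$$

**Step 3: a linear expansion.** We show that the right side of (18) is $o_P(\rho)$, uniformly in $j$. Its first two terms are covered by (25). For the third, split $\xi(a_{jl})$ as in (17). By (15) and (19),

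$$\sum_{j,l}E\Big(\int a_{jl}\,dV\Big)^2=O(h^{2\beta}Z/k^2)=o(\rho^2).$$

By (16), (19), (20) and (25),

$$\sum_{j,l}E\Big(\int a_{jl}\,dM^{(2)}\Big)^4\le D\max_{j,l}\big(\|a_{jl}\|^2+\|a_{jl}\|_\infty^2\big)\sum_{j,l}\|a_{jl}\|^2=o(\rho^4).$$

Hence $\max_{j,l}|\xi(a_{jl})|=o_P(\rho)$.

Since $\|q\|_\zeta=o(\rho)$ and $\|q-\rho f\|=o(\rho)$, (15)–(17) give $\xi(q\mathbb 1_{[0,t]})=2\rho\int_0^tf\,dM^{(2)}+o_P(\rho)$, uniformly in $t$. The endpoint $t_{j-1}$ in (18) may be replaced by $t$, because (16) and (24) imply

$$\sum_jE\sup_{t\in[t_{j-1},t_j]}\Big(\int_{t_{j-1}}^tf\,dM^{(2)}\Big)^4\le D\max_j\big(\|f\mathbb 1_{I_j}\|^2+\|f\|_\infty^2\big)\to0.$$

Remove the conditioning and average over the two halves. With $M=M^{(1)}+M^{(2)}$ we obtain

$$\sup_t\Big|\hat\Lambda_n(t)-\Lambda(t)-\rho\int_0^tf\,dM\Big|=o_P(\rho).\tag{27}$$

Finally, $\hat\sigma_n^2=\rho^2\|u\sqrt\lambda\|_w^2+\xi(q^2)$. Along the realizations of Step 2 the first term is $\rho^2(s_n^2+o(1))$. The second has mean square at most $D\|q\|_\infty^2(\|q\|^2+\|q\|_\zeta^2)=o(\rho^4)$. Thus $\hat\sigma_n/\sigma_n\to1$ in probability.

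**Step 4: the limit law and the risk.** We use Rebolledo's theorem (Andersen et al. 1993, Theorem II.5.1). It says that square integrable martingales on $[0,1]$ that start at 0 converge weakly to $W$ if their jumps are bounded by constants tending to 0 and their predictable variations at each time $x$ tend to $x$ in probability.

The martingale $s_n^{-1}\int_0^tf\,dM$ has jumps bounded by $\|f\|_\infty/s_n\to0$. Its predictable variation $s_n^{-2}\int_0^tf^2\lambda Y$ is a sum of independent nonnegative terms of size $O(\|f\|_\infty^2)$, with mean at most 1. Its variance therefore tends to 0 uniformly in $t$. Its mean increases continuously from 0 to 1, and the martingale is almost surely constant wherever the mean is. Using this mean as the time scale, Rebolledo's theorem and (27) prove (i).

By (7), $\|\hat\Lambda_n-\Lambda\|_\infty/\sigma_n$ is bounded in $L^2$. So its mean tends to $\sqrt{\pi/2}$.

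Now let $|\lambda_n'-\lambda|_\beta\to0$. The at-risk probability under $\lambda_n'$ is $G$ times a factor that tends to 1 uniformly. Hence (B2) continues to hold, and $\sigma_n$ changes only by a factor $1+o(1)$. The normalized risk thus tends to $\sqrt{\pi/2}$ along every such sequence. A diagonal argument gives the second assertion of (ii).

**Step 5: the lower bound.** Fix an integer $d$. Choose $0=x_0<\dots<x_d=1$ so that $\lambda f^2nG$ has integral $s_n^2/d$ over each $[x_{i-1},x_i]$. By (24) the lengths of these intervals, divided by $h$, tend to infinity. Let $\psi_i$ be a $[0,1]$-valued cutoff at scale $h$, supported in $[x_{i-1},x_i]$ and equal to 1 at distance at least $h$ from its endpoints.

Put $g_i=\sqrt d\,\lambda\psi_if/s_n$. Step 1 gives

$$|g_i|_\beta\to0,\qquad n\int g_ig_j\,G/\lambda\to\mathbb 1_{\{i=j\}},\qquad\sigma_n^{-1}\int g_i\to d^{-1/2}.$$

For $\theta\in\mathbb R^d$ let $g=\sum_i\theta_ig_i$ and $\lambda_\theta=\lambda+g$. For large $n$ this is a positive hazard in the $\varepsilon$-neighborhood of $\lambda$. By (21), its log-likelihood ratio against $\lambda$ is

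$$\sum_i\theta_i\int\frac{g_i}\lambda\,dM-\Big(\frac12+o(1)\Big)\int\Big(\frac g\lambda\Big)^2dN.$$

All these integrals are sums of independent terms that tend to 0 uniformly. By Lindeberg's theorem the vector $(\int(g_i/\lambda)\,dM)_{i\le d}$ is asymptotically standard normal. By Chebyshev's inequality the last integral tends to $|\theta|^2$ in probability. The submodel is thus locally asymptotically normal with identity information. Moreover,

$$\sigma_n^{-1}\big(\Lambda_\theta(x_j)-\Lambda(x_j)\big)\to d^{-1/2}(\theta_1+\dots+\theta_j),\qquad j\le d.$$

We apply the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5). In such a model, suppose the centered and normalized target converges to a linear map $B\theta$. Then, for a norm as loss, the supremum over finite sets of $\theta$ of the lower limit of the maximal risk is at least the expected norm of $B$ applied to a standard normal vector.

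For the maximum norm this bound is $E\max_{j\le d}|W(j/d)|$. Letting $d\to\infty$ proves the first assertion of (ii). □

## D Proof of Corollary 4

Let $\tau$ stand for either 1 or $\lambda$, and write $\omega_A=\omega(nG/\tau,A)$. Computing $\omega_A$ for $\tau=1$ verifies (B2), and $\tau=\lambda$ gives $\sigma_n$. Constants may now depend on $A$, $\lambda$ and the design.

**The integrable case.** The Cauchy–Schwarz inequality gives $n\omega_A^2\le\int\tau/G$. For a fixed smooth $\varphi\ne0$, the function $\varphi/\|\varphi\|_{nG/\tau}$ is eventually admissible in (1). Hence

$$\liminf_nn\omega_A^2\ge\Big(\int\varphi\Big)^2\Big/\int\varphi^2G/\tau.$$

By approximation in $L^2$ this extends to $\varphi=\min(\tau/G,x)$, for which the ratio is at least $\int\varphi$. Letting $x\to\infty$ proves (i).

**The modulus at zeros of order $\gamma\ge1$.** Put $x_n=n^{-1/(1+2\beta+\gamma)}$, and let $f$ be admissible for $\omega_A$. On the outer half of each component of $U(x_n)$ we have $G\ge cx_n^\gamma$. The average of $f^2$ there is thus at most $D/(nx_n^{1+\gamma})=Dx_n^{2\beta}$. Taylor's formula and the equivalence of norms on $\mathcal P$ give $|f|\le Dx_n^\beta$ on the whole component. Using the Cauchy–Schwarz inequality outside $U(x_n)$, we find

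$$\omega_A\le Dx_n^{1+\beta}+\Big(\frac1n\int_{U(x_n)^c}\frac\tau G\Big)^{1/2}.\tag{28}$$

If $\gamma>1$, the integral is $O(x_n^{1-\gamma})$, and so $\omega_A=O(x_n^{1+\beta})$. A smooth bump of height $cx_n^\beta$ on one component of $U(x_n)$ is admissible and gives the reverse bound. Since $\rho_n\asymp\omega(nG)$, this is the rate in (iii).

If $\gamma=1$, then $x_n^{1+\beta}=n^{-1/2}$. The integral in (28) is asymptotic to $\kappa_\tau\log(1/x_n)$, where $\kappa_\tau=\sum_i\tau(z_i)/c_i$. For the reverse bound take a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. For a small fixed $x$ define

$$\varphi(z_i\pm s)=\frac{\tau(z_i)}{c_is}\,\psi(s/x_n)\,\{1-\psi(3s/x)\},\qquad0<s<x,$$

and let $\varphi=0$ outside $U(x)$. Then

$$\int\varphi\sim\int\varphi^2G/\tau\sim\kappa_\tau\log(1/x_n),\qquad|\varphi|_\beta\le Dx_n^{-1-\beta}=D\sqrt n.$$

The function $\varphi/\|\varphi\|_{nG/\tau}$ has Hölder norm $O((\log n)^{-1/2})$ and is eventually admissible. Consequently, for every $A>0$,

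$$\omega_A^2\sim\frac{\kappa_\tau\log(1/x_n)}n=\frac{\kappa_\tau}{2(1+\beta)}\,\frac{\log n}n.$$

This proves (B2) and the formula for $\sigma_n$ in (ii).

**The classical estimators for $\gamma=1$.** Let $U=U(n^{-1/2})$. Since $E\int_Ud\Lambda_n\le\int_U\lambda$, the set $U$ contributes $O_P(n^{-1/2})=o_P(\sigma_n)$ to $\Lambda_n-\Lambda$, uniformly in $t$.

Put $g=\mathbb 1_{U^c}/(nG)$, so that $g=O(n^{-1/2})$ almost everywhere. Apply (15) to the whole sample with $v=nG$. This gives, uniformly in $t$,

$$\Lambda_n(t)-\Lambda(t)=\int_0^tg\,dM+o_P(\sigma_n).$$

The martingale has jumps of size $o(\sigma_n)$, and its variance at $t=1$ is

$$\frac1n\int_{U^c}\frac\lambda G\sim\frac{\kappa\log n}{2n}\sim(1+\beta)\sigma_n^2.$$

The argument of Step 4 in Appendix C gives both limits in (ii).

The expansion also shows that the largest jump of $\Lambda_n$ is $o_P(\sigma_n)$. When all jumps are at most $1/2$, minus the logarithm of the product-limit estimator differs from $\Lambda_n$ by at most the sum of the squared jumps. This sum is bounded by the largest jump times $\Lambda_n(1)$, which is $o_P(\sigma_n)$.

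**The classical estimators for $\gamma>1$.** The expected number of events in $U(an^{-1/(1+\gamma)})$ is at most $Da^{1+\gamma}$ for large $n$. If there is no such event, both estimators are constant on each component of this set. Meanwhile $\Lambda$ increases there by at least $an^{-1/(1+\gamma)}\min\lambda$, so the sup-norm error is at least half of that amount. Letting $a\downarrow0$ completes the proof of (iii). □
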